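# Branch-and-Bound Savings of Screening Cuts for Sparsity Constrained Convex Quadratic Programming: Upper and Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

Screening cuts exclude patterns of several binary variables from a Sparsity-constrained Convex Quadratic Program (SCQP), using the dual solution at a relaxed support. The relaxation would prune each of these patterns anyway, so the cuts can shrink a Branch-and-Bound (BnB) tree only by removing fractional points. This paper determines how large that effect can be. In dimension $d$, any fixed number $R$ of rounds of screening cuts of length at most $\ell$ shrinks the smallest BnB tree by a worst-case factor of $d\,\ell^{R+O(1)}$. For one round the factor is $\Theta(d\ell)$. In particular, the exponentially many cuts of one support save only a polynomial factor. The upper bounds also hold for the cover inequalities of $R$ knapsack rows in any 0/1 linear program. In contrast, one extended cut from the root dual solution can give a tree with three leaves where all screening cuts from all supports leave $2^{\Omega(d)}$.

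## 1 Introduction & Preliminary

This paper concerns presolving for *Sparsity-constrained Convex Quadratic Programming (SCQP)*:

$$v^*:=\min_{\boldsymbol\beta\in\mathbb R^d}\ \mathcal L(\boldsymbol\beta)+\gamma\|\boldsymbol\beta\|_2^2\quad\text{s.t.}\quad\|\boldsymbol\beta\|_0\le k, \tag{1}$$

where $\mathcal L(\boldsymbol\beta)=\frac12\boldsymbol\beta^\top\mathbf Q\boldsymbol\beta+\mathbf q^\top\boldsymbol\beta$ is convex, $\gamma>0$ and $k\le d$. Its perspective relaxation minimizes

$$f(\mathbf z):=\min_{\boldsymbol\beta}\ \mathcal L(\boldsymbol\beta)+\gamma\sum_{i=1}^d\beta_i^2/z_i\quad\text{over}\quad Z:=\{\mathbf z\in[0,1]^d\mid\mathbf 1^\top\mathbf z\le k\}, \tag{2}$$

where $z_i=0$ forces $\beta_i=0$. With $\mathbf D=\operatorname{Diag}(\mathbf z)$, we have $f(\mathbf z)=-\frac12\mathbf q^\top\mathbf D(\mathbf Q\mathbf D+2\gamma\mathbf I)^{-1}\mathbf q$. This function is convex, smooth and nonincreasing on $[0,1]^d$. Its minimum over the binary points of $Z$ is $v^*$.

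The Safe Screening Rules (SSR) of Atamtürk and Gómez (2020) use the dual solution of (2) to fix single variables. Tan and Wang (2026) extend them to a *Screening-based Cut Generation (SCG)* rule, which we restate in terms of $f$.

**Proposition 1** (Restatement of Theorem 1 of Tan and Wang (2026))**.** *Let $v_{\tt ub}\ge v^*$, let $\bar{\mathbf z}\in Z$ be a relaxed support, and set $\mathbf w:=-\nabla f(\bar{\mathbf z})\ge\mathbf 0$. Let $S,N$ be disjoint index sets with $|S|\le k$, and let $F(S,N)$ be the face of $[0,1]^d$ with $\mathbf z_S=\mathbf 1$ and $\mathbf z_N=\mathbf 0$. If*

$$f(\bar{\mathbf z})-\langle\mathbf w,\mathbf z-\bar{\mathbf z}\rangle>v_{\tt ub}\quad\text{for all }\mathbf z\in Z\cap F(S,N), \tag{3}$$

*then every optimal support satisfies the SCG cut*

$$\sum_{i\in S}(1-z_i)+\sum_{i\in N}z_i\ge1. \tag{4}$$

In their notation $\mathbf w=\frac\gamma4\widehat{\mathbf w}(\bar{\mathbf z})$, and we allow ties in $\mathbf w$. The cut has *length* $|S|+|N|$. It is *inclusive* if $S=\emptyset$ and *exclusive* if $N=\emptyset$. Each call of their Algorithm 1 returns cuts of one of these two types from one support. We call any such set of cuts a *round*. Their framework SCPF uses two rounds, and their implementation of the multi-support variant SCPF-m uses six.

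We measure the cuts by the size of the smallest proof of optimality. Let

$$P:=\{\mathbf z\in Z\mid f(\mathbf z)<v^*\}.$$

**Definition 1** (Speedup)**.** *A BnB tree branches on single variables, so its nodes are faces of $[0,1]^d$. A set of cuts $\mathcal C$ closes a face $F$ if no point of $P\cap F$ satisfies all of $\mathcal C$. Let $\tau(\mathcal C)$ be the least number of leaves in a tree whose leaves are all closed by $\mathcal C$. The speedup of $\mathcal C$ is $\tau(\emptyset)/\tau(\mathcal C)$.*

Earlier work evaluates screening cuts mainly by experiment. Tan and Wang (2026) report accelerations of $1.7\times$ to $3.0\times$ over SSR, and rank cuts by the number of supports they exclude. Hou et al. (2026) derive such cuts from semidefinite duals. For cuts in general, the speedup can be exponential. This holds for one Chvátal–Gomory cut on the instance of Jeroslow (1974), and for lift-and-project cuts (Basu et al., 2023). The simulation of cuts by branching in Basu et al. (2022) needs general split disjunctions.

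Screening cuts are close relatives of knapsack cover inequalities. For these, Hunsaker and Tovey (2005) give instances that stay hard after the cuts are added, and Shah et al. (2024) study tree sizes empirically. The closest upper bounds we know are due to Cornuéjols and Dubey (2023). They give trees of size $d^{O(\ell)}$ for unit-weight knapsacks of capacity below $\ell$, and trees of size $O(dm)$ for polytopes defined by excluding $m$ binary points. We know of no earlier polynomial bound on the speedup of screening cuts or cover inequalities of unrestricted length.

By (3), the face $F(S,N)$ is closed before its cut is added. Counting excluded supports therefore does not explain a smaller tree, which leads to our question:

*How much branching can the cuts from a given number of relaxed supports save?*

### 1.1 Main Contributions & Paper Organization

Let $\rho(d,\ell,R)$ be the largest speedup of $R$ rounds of cuts of length at most $\ell$, over all SCQP instances of dimension $d$. Our main result is that, for $\ell\ge2$ and $d\ge8R\ell$,

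$$\tfrac1{96}\,d\,\ell^{R}\ \le\ \rho(d,\ell,R)\ \le\ R^{O(R)}\cdot O(d\,\ell^{R+2}),\qquad\rho(d,\ell,1)=\Theta(d\ell).$$

Thus each further round is worth a factor of about $\ell$, while the factor $d$ is gained only once.

1. *Section 2 gives a polynomial bound for every length.* All SCG cuts from $T$ supports, including those with both $S$ and $N$ nonempty, have speedup at most $(1+(d+1)\ell/(2T))^{2T}$.

2. *Section 3 gives the bound that is linear in $d$.* It also covers all SCG cuts of bounded length, and cover inequalities in general 0/1 programs.

3. *Section 4 gives the lower bounds.* It also shows that the limitation comes from the form (4), since one extended cut from the same dual solution can save an exponential factor.

For $R\ge2$, a gap of order $\ell^2$ remains between our bounds. All results concern smallest trees, and do not bound the running time of a particular solver.

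### 1.2 Notation

Write $[\![d]\!]=\{1,\dots,d\}$ and $x(I)=\sum_{i\in I}x_i$. A *coordinate system* $\mathbf x$ is obtained from $\mathbf z$ by replacing some $z_i$ with $1-z_i$ and renumbering. In such a system, set $y(C):=\sum_{j\in C}(1-x_j)$. We identify the cut $y(C)\ge1$ with the set $C$. Our trees may branch on a variable that is already fixed. Deleting such branchings only reduces the number of leaves.

## 2 Polynomial Bound

If $(S,N)$ satisfies (3), then convexity of $f$ gives

$$\langle\mathbf w,\mathbf z'\rangle<\langle\mathbf w,\mathbf z\rangle\qquad\text{for all }\mathbf z\in P,\ \mathbf z'\in Z\cap F(S,N). \tag{5}$$

So a point of $P$ cannot reach $F(S,N)$ by moving mass toward larger weights. The following definition records this property.

**Definition 2** (Ordered family)**.** *A set of cuts $\mathcal C$ is ordered if, in some coordinate system, every cut has the form $y(C)\ge1$, and for all $\mathbf x\in P$ and $C\in\mathcal C$ there is an index $p$ with*

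$$x([\![p]\!]\setminus C)<y(C\cap[\![p]\!]). \tag{6}$$

The index $p$ is at least as large as some $j\in C$ with $x_j<1$. Hence, for $\mathbf x\in P$,

$$y(C)>x(I)\quad\text{whenever }I\cap C=\emptyset\text{ and all of }I\text{ precedes every }j\in C\text{ with }x_j<1. \tag{7}$$

**Proposition 2.**

*(1) Every round is ordered.*

*(2) If $\mathbf a\ge\mathbf 0$ and $\langle\mathbf a,\mathbf x\rangle\le b$ on $P$, then the covers, i.e., the sets $C$ with $a(C)>b$, form an ordered family.*

*(3) The SCG cuts of length at most $\ell$ from one support are implied by at most $2\ell+1$ ordered families of cuts of length at most $\ell$.*

The proof is in Appendix A.1. The next proposition is a standard consequence of duality and is proved in Appendix A.2.

**Proposition 3.** *Suppose that finitely many linear cuts $y_c(\mathbf z)\ge1$ close a face $F$. Then there are weights $\lambda_c\ge0$, at most $d+1$ of them positive, such that*

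$$\phi(\mathbf z):=\sum_c\lambda_c\,(y_c(\mathbf z)-1)<0\qquad\text{for all }\mathbf z\in P\cap F. \tag{8}$$

We replace these cuts by branching along a prefix tree. Cornuéjols and Dubey (2023) use such a tree for excluded points. Combining lexicographic order with shifts of mass is familiar from regular set covering (Peled and Simeone, 1985).

**Definition 3** (Prefix tree)**.** *Let $\mathcal C$ be a family of subsets of $[\![d]\!]$. Each node $v$ of its prefix tree carries a pair $(A_v,\mathcal C_v)$, and the root carries $(\emptyset,\mathcal C)$. The node is a leaf if $\mathcal C_v\subseteq\{A_v\}$. Otherwise it branches on $x_{i(v)}$, where $i(v):=\min\bigcup_{C\in\mathcal C_v}(C\setminus A_v)$. Its children $v0$ and $v1$ carry*

$$\big(A_v,\ \{C\in\mathcal C_v\mid i(v)\notin C\}\big)\quad\text{and}\quad\big(A_v\cup\{i(v)\},\ \{C\in\mathcal C_v\mid i(v)\in C\}\big).$$

The index $i(v)$ increases along paths. For $C\in\mathcal C_v$, the elements of $C$ below $i(v)$ are exactly $A_v$. An internal node $v$ is determined by $A_{v1}$, which is a nonempty initial segment of a member of $\mathcal C$. The tree therefore has at most $\sum_C|C|$ internal nodes.

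Say that $C$ is *passed* at a face if, for some $i\notin C$, the face fixes $x_i=1$ and fixes $x_j=1$ for all $j\in C$ with $j<i$. Fixing $A_u\cup\{i(u)\}$ to one passes every member of $\mathcal C_{u0}$. In an ordered family, (7) shows that a passed set has $y(C)>1$ at all points of $P$ in the face.

**Theorem 1.** *Let every cut in $\mathcal C$ have length at most $\ell$.*

*(1) If $\mathcal C$ is a union of $R$ ordered families, its speedup is at most $\big(1+\frac{(d+1)\ell}{R}\big)^{R}$.*

*(2) If $\mathcal C$ consists of arbitrary SCG cuts from $T$ supports, its speedup is at most $\big(1+\frac{(d+1)\ell}{2T}\big)^{2T}$.*

*Proof.* Take a leaf $F$ of an optimal tree for $\mathcal C$. Keep only the at most $d+1$ cuts with positive weight in Proposition 3, and assign each to one family or support. It suffices to subdivide $F$ so that, in each new leaf, every point of $P$ satisfies these cuts. By (8), the new leaves then miss $P$.

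At a leaf of a prefix tree, each member $C$ of the family satisfies one of the following: (a) some element of $C$ is fixed to zero; (b) all elements of $C$ are fixed to one; (c) $C$ is passed.

*Proof of (1).* Apply the prefix trees of the $R$ families one after another. In cases (a) and (c) the cut holds. In case (b) the leaf misses $P$, by (7) with $I=\emptyset$. The $R$ trees have at most $(d+1)\ell$ internal nodes in total. The AM–GM inequality bounds the product of their leaf counts as stated.

*Proof of (2).* Apply two prefix trees for each support. The first is built on the sets $N$, with $\mathbf x=\mathbf 1-\mathbf z$ in order of decreasing $w_i$. The second is built on the sets $S$, with $\mathbf x=\mathbf z$ in order of increasing $w_i$. The leaf count again follows from AM–GM.

Suppose that a point $\mathbf z\in P$ in a resulting leaf violates a kept cut $(S,N)$. Then (a) holds for neither $S$ nor $N$. We modify $\mathbf z$ as follows.

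- If $N$ is passed at index $i$, then $z_i=0$, and $i\notin S$ because the cut is violated. Also $w_i\ge w_j$ for all $j\in N$ with $z_j>0$. Move the mass $z(N)<1$ to coordinate $i$.
- If $S$ is passed at index $i'$, then $z_{i'}=1$ and $i'\notin N$. Also $w_{i'}\le w_j$ for all $j\in S$ with $z_j<1$. Fill $S$ from coordinate $i'$, which takes less than one unit of mass.

In case (b) no move is needed. The resulting point lies in $Z\cap F(S,N)$, and $\langle\mathbf w,\cdot\rangle$ has not decreased. This contradicts (5). □

## 3 Linear Bound

Theorem 1 pays a factor $d$ for each family. This section pays it once.

**Theorem 2.** *A union of $R$ ordered families of cuts of length at most $\ell$ has speedup at most*

$$4\,d\,\ell^2\,\big(18R\,(\ell+18R+1)\big)^R.$$

We enforce only the aggregate inequality $\phi\ge0$, so that slack in one family can pay for violations in the others. Subsection 3.1 bounds these two quantities. Subsection 3.2 schedules the branchings so that few nodes lack sufficient slack at any time.

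### 3.1 Violation and Slack

Fix an ordered family with weights $\lambda_C>0$, and write $\lambda(\cdot)$ for total weight. For a node $v$ of its prefix tree, let $W(v):=\lambda(\mathcal C_v)$.

A *state* is a pair $(v,U)$, where $U$ is a set of proper ancestors of $v$ at which the path to $v$ takes the 0-child. The branchings in $U$ are postponed. A face *respects* the state if it fixes $x_{i(u)}$ as the path does, for every proper ancestor $u\notin U$.

**Claim 1.** *Let $\theta\ge0$, and let $F$ respect $(v,U)$. Suppose that $W(u1)\le\theta$ for all $u\in U$, and that $v$ is a leaf or $W(v)\le\theta$. Then*

$$\sum_C\lambda_C\max\{0,1-y(C)\}\le2\theta\quad\text{on }P\cap F.$$

A passed cut holds strictly, but its slack may be arbitrarily small. A small tree makes the slack substantial on average.

**Claim 2.** *Let $\mathcal D$ be a subfamily whose members have size at most $\ell$ and are passed at $F$. Then $F$ has a subdivision with at most $2\ell^2$ leaves such that, at every point of $P$ in every leaf,*

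$$\sum_{C\in\mathcal D}\lambda_C\,(y(C)-1)\ge\lambda(\mathcal D)/9.$$

The proofs are in Appendices A.3 and A.4.

### 3.2 Branching Schedule

Fix a face $F$ closed by the cuts. Keep the cuts with positive weight in Proposition 3, assign each to one family, and build the $R$ prefix trees. Set $K:=18R$.

Define $\sigma(\text{root})=0$, $\sigma(u0)=\sigma(u)$ and $\sigma(u1)=\sigma(u)+W(u0)$. A face that respects $(v,U)$ passes sets of total weight at least $\sigma(v)$.

Call an internal node $u$ *light* if $W(u0)\ge K\,W(u1)$. Create the following events:

- for each internal node $u$, an event *expand $u$* at level $W(u)$;
- for each light node $u$, an event *resolve $u$* at level $W(u1)$.

Sort the events of all families by decreasing level, expanding parents before children in case of ties. A light node is expanded before it is resolved, because $W(u1)<W(u)$.

**Algorithm 1.** Start with $F$ as the only active BnB node, with state $(v_t,U_t)=(\text{root},\emptyset)$ in each family $t\in[\![R]\!]$. For each event in turn, with level $\theta$ and family $t$, do the following.

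1. Retire each active node that has $\sigma(v_{t'})\ge K\theta$ in some family $t'$.
2. If the event is *expand $u$*, process each active node with $v_t=u$.
   - If $u$ is light, set $v_t\leftarrow u0$ and add $u$ to $U_t$, without branching.
   - Otherwise branch on $x_{i(u)}$. Both children are active, with $v_t=u0$ and $v_t=u1$.
3. If the event is *resolve $u$*, branch on $x_{i(u)}$ at each active node with $u\in U_t$. Retire the 1-child. The 0-child stays active, with $u$ removed from $U_t$.

*Proof of Theorem 2.* It suffices to subdivide $F$ into at most the stated number of faces that miss $P$. Run Algorithm 1.

*Closing the leaves.* Active nodes respect their states. At an event of level $\theta$, every unfinished event has level at most $\theta$. So Claim 1 applies in each family at each active node, and the total weighted violation there is at most $2R\theta$.

A node retired at this event passes a subfamily of weight at least $K\theta$. In step 1 this follows from the definition of $\sigma$. In step 3 the subfamily is $\mathcal C_{u0}$, whose weight is at least $KW(u1)=K\theta$. Subdivide the retired node by Claim 2. Any point of $P$ in a resulting leaf has

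$$\phi\ge K\theta/9-2R\theta=0.$$

By (8), no such point exists.

At a node still active after the last event, each $v_t$ is a leaf and each $U_t$ is empty. Claim 1 with $\theta=0$, together with (8), shows that this node also misses $P$.

*Counting active nodes.* Consider an event of level $\theta$, just after step 1. Fix a family, and let $\mathcal V$ be the set of its prefix-tree nodes that occur as $v_t$ at active nodes. We show that

$$|\mathcal V|\le\Delta:=K(\ell+K+1).$$

No member of $\mathcal V$ has been expanded, while all its proper ancestors have. So $\mathcal V$ is an antichain, and we may assume it does not contain the root. Each $v\in\mathcal V$ has $\sigma(v)<K\theta$, and its parent has weight at least $\theta$.

Associate with each node the interval $[\sigma(v),\sigma(v)+W(v))$. The intervals of two children partition that of their parent. Hence incomparable nodes have disjoint intervals.

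- If $v=u1\in\mathcal V$, then $u$ is not light, so $W(v)>W(u)/(K+1)\ge\theta/(K+1)$. These intervals are disjoint and start in $[0,K\theta)$. There are at most $K(K+1)$ of them.
- Now consider the nodes $u$ with $u0\in\mathcal V$. Those with no other such node below them have disjoint intervals of length at least $\theta$, starting in $[0,K\theta)$. So all these nodes lie on at most $K$ paths from the root. If one of them, $u'$, lies below another, $u$, then it lies in the subtree of $u1$, because $u0$ is unexpanded. Thus $|A_u|<|A_{u'}|\le\ell-1$, and each path holds at most $\ell$ of them.

This proves $|\mathcal V|\le\Delta$. Any two active nodes were separated by a branching in step 2, so they have different tuples $(v_1,\dots,v_R)$.

*Counting branchings.* There are at most $(d+1)\ell$ expand events. Each specifies one entry of the tuple, so it causes at most $\Delta^{R-1}$ branchings. A light node splits its subfamily into two nonempty parts. As there are at most $d+1$ cuts, there are at most $d$ resolve events, and each causes at most $\Delta^R$ branchings. Since $\Delta\ge18\ell$, Algorithm 1 produces at most

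$$1+(d+1)\ell\,\Delta^{R-1}+d\,\Delta^R\le2d\,\Delta^R$$

leaves. Claim 2 multiplies this number by at most $2\ell^2$. □

**Corollary 1.**

*(1) For fixed $R$, any $R$ rounds of cuts of length at most $\ell$ have speedup $O(d\ell^{R+2})$. One round has speedup at most $1+(d+1)\ell$.*

*(2) For fixed $\ell$ and $T$, all SCG cuts of length at most $\ell$ from $T$ supports have speedup $O(d)$.*

*(3) The bounds in (1) also hold for the cover inequalities of size at most $\ell$ from $R$ rows of any 0/1 linear program.*

*Proof.* Combine Proposition 2 with Theorems 1 and 2, taking $R=(2\ell+1)T$ in (2). For (3), let $Z$ be the linear relaxation and $f$ the objective. Proposition 3 uses only that $Z$ is a polytope and that $f$ is convex and differentiable. □

**Remark 1.** The proofs treat each leaf separately. The bounds therefore also hold when cuts are generated inside the tree, provided that each leaf uses at most $R$ rounds (respectively, $T$ supports).

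## 4 Lower Bounds

### 4.1 Instance Construction

Both lower bounds use the following instances. We ignore additive constants in the objective.

**Proposition 4.** *Let $\mathbf a\ge\mathbf 0$ and let $\mathbf r(\mathbf z)$ be an affine map. There is an SCQP instance such that, for $\mathbf z\in Z$,*

$$f(\mathbf z)\ge\langle\mathbf a,\mathbf z\rangle+\tfrac12\|\mathbf r(\mathbf z)\|_2^2,\qquad\text{and}\qquad f(\mathbf z)\le\langle\mathbf a,\mathbf z\rangle+\|\mathbf r(\mathbf z)\|_2^2\ \text{ if }\mathbf 1^\top\mathbf z=k.$$

*If $\min_Zf=0$, then at every minimizer the left side of (3) equals $\langle\mathbf a,\mathbf z\rangle+M(k-\mathbf 1^\top\mathbf z)$ for a constant $M>0$.*

The proof is in Appendix A.5. We call a minimizer of $f$ over $Z$ a *root support*.

Our instances have $k$ *core* variables, one *copy* of each, and $d-2k$ padding variables. Only core variables appear in $\langle\mathbf a,\mathbf z\rangle$ and $\mathbf r$. The *mirror* of a core point $\boldsymbol\zeta\in[0,1]^k$ sets the copies to $\mathbf 1-\boldsymbol\zeta$ and the padding to zero, so its coordinates sum to $k$. We identify core points with their mirrors. In this section, $y(C)=\sum_{j\in C}(1-z_j)$.

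### 4.2 Near-Tightness of the Upper Bounds

**Theorem 3.** *Let $\ell\ge2$, $R\ge1$ and $d\ge8R\ell$. There is an SCQP instance of dimension $d$, and a set $\mathcal C$ consisting of $R$ rounds of exclusive cuts of length $\ell$, such that*

$$\tau(\mathcal C)\le3\qquad\text{and}\qquad\tau(\emptyset)\ge d\,\ell^R/32.$$

*The first round comes from the root support, at which SSR fixes no variable.*

The root round supplies the factor $d\ell$, and each further round supplies a factor $\ell$. Joining independent blocks by one aggregate inequality follows the stable set examples of Basu et al. (2023).

*Proof.* The core consists of:

- two switches $e$ and $e'$;
- groups $\{g_s\}\cup H_s$ with $|H_s|=\ell$, for $s\in[\![n]\!]$;
- blocks $B_2,\dots,B_R$ of size $\ell$.

Choose $n$ as large as possible subject to $k=2+n(\ell+1)+(R-1)\ell\le d/2$. Since $2+(R-1)\ell\le d/8$, we have $n\ge\lfloor3d/(8\ell+8)\rfloor\ge d/(8\ell)$.

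Let $\Gamma=2\ell^2+1$, $b=\Gamma^{n+1}$ and $\mu_s=\Gamma^{n+1-s}$. The nonzero entries of $\mathbf a$ are

$$a_e=b,\qquad a_h=\Gamma^s\ \ (h\in H_s),\qquad a_{g_s}=b+1-(\ell-1)\Gamma^s.$$

Define

$$\psi(\mathbf z)=\sum_{s=1}^n\mu_s\big((\ell-1)\,y(H_s)-\ell z_{g_s}\big)+2b^2\sum_{j=2}^R\big(y(B_j)-1\big).$$

Let $\psi_0=\ell(\ell-1)\sum_s\mu_s$ and $D=2+\max_{[0,1]^k}\psi$. Apply Proposition 4 with

$$r_1=b\,\big(\psi+1-(\psi_0+1)z_e-Dz_{e'}\big),\qquad r_j=b\,(y(B_j)-1)\quad(2\le j\le R).$$

*The cuts.* Set all group variables to zero, and choose binary values with $y(B_j)=1$ in every block. Taking $(z_e,z_{e'})=(0,(\psi_0+1)/D)$ gives $f=0$. Taking $(z_e,z_{e'})=(1,0)$ gives a binary point with $f=b$, so we may set $v_{\tt ub}=b$.

For $h\in H_s$, the set $S=\{g_s\}\cup(H_s\setminus\{h\})$ has $a(S)=b+1$. It therefore gives an exclusive cut of the root support. That support gives no cut of length one, because every $a_i\le b$ and more than $k$ entries of $\mathbf a$ vanish.

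For $j\ge2$, we have $f\ge b^2/2>b$ on $Z\cap F(B_j,\emptyset)$. Take a minimizer of $f$ on this set as the $j$-th support. First-order optimality gives (3) for $(B_j,\emptyset)$.

*The tree with cuts.* Summing the $\ell$ cuts of group $s$ gives $(\ell-1)y(H_s)\ge\ell z_{g_s}$. Together with the block cuts, this implies $\psi\ge0$. Consider three leaves.

- If $z_e=1$, then $f\ge a_e=b$.
- If $(z_e,z_{e'})=(0,1)$, then $r_1\le-b$, so $f\ge b$.
- If $(z_e,z_{e'})=(0,0)$, the cuts give $r_1\ge b$, so $f\ge b$.

Hence $v^*=b$ and $\tau(\mathcal C)\le3$.

*The tree without cuts.* Choose a group $s$, a pair $\{h,h'\}\subseteq H_s$, and an element $i_j\in B_j$ for each block. The corresponding *pattern* $\boldsymbol\zeta$ is the indicator vector of

$$\{g_s\}\cup H_1\cup\dots\cup H_{s-1}\cup(H_s\setminus\{h,h'\})\cup\bigcup_{j}(B_j\setminus\{i_j\}).$$

Call $h,h',i_2,\dots,i_R$ its *holes*. Summing geometric series, with $\Gamma-1=2\ell^2$, gives

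$$0<\psi(\boldsymbol\zeta)+1=(\ell-2)\mu_s+1+\ell(\ell-1)\sum_{s'>s}\mu_{s'}\le(\ell-\tfrac32)\mu_s\le b,$$

$$\langle\mathbf a,\boldsymbol\zeta\rangle=b+1-\Gamma^s+\ell\sum_{s'<s}\Gamma^{s'}\le b-1-\big(1-\tfrac1{2\ell}\big)\Gamma^s.$$

Raising any one hole to a suitable value produces a point of $P$.

- Raise $h$ or $h'$ to $\frac{\psi(\boldsymbol\zeta)+1}{(\ell-1)\mu_s}\le1-\frac1{2\ell}$. Then $\mathbf r=\mathbf 0$ and $f\le b-1$.
- Raise $i_j$ to $\frac{\psi(\boldsymbol\zeta)+1}{2b^2}\le\frac1{2b}$. Then $|r_j|\le\frac12$ and the other residuals vanish, so $f\le b-\frac34$.

Suppose that two distinct patterns $\boldsymbol\zeta,\boldsymbol\zeta'$ lie in the same leaf, with groups $s\le s'$. Some hole of $\boldsymbol\zeta$ equals one in $\boldsymbol\zeta'$. The leaf then fixes neither this variable nor its copy, so it contains a point of $P$.

Thus the patterns lie in distinct leaves of any tree closed without cuts, and

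$$\tau(\emptyset)\ge n\binom\ell2\ell^{R-1}\ge d\,\ell^R/32.\qquad\square$$

### 4.3 Extended Screening Cuts

The classical extension of a cover (Balas, 1975; Wolsey, 1975) applies to screening cuts. Given an exclusive SCG cut with set $S$, define its *extension* as

$$z(E)\le|S|-1,\qquad E:=S\cup\{i\mid w_i\le\textstyle\min_{j\in S}w_j\}.$$

A binary point of $Z$ that violates this inequality can be moved into $F(S,\emptyset)$ by swaps that do not decrease $\langle\mathbf w,\cdot\rangle$. By (3), it is not optimal. The extension is therefore valid, and it is computed in $O(d)$ time from $\mathbf w$. The next theorem embeds the instance of Jeroslow (1974).

**Theorem 4.** *Let $m\ge9$ be odd and $d=2m+4$. There is an SCQP instance of dimension $d$ on which one extended cut from the root support gives $\tau\le3$, while the set of all SCG cuts from all supports gives $\tau\ge2^{m/4}$.*

*Proof.* The core is $J\cup\{e,e'\}$ with $|J|=m$. Set $b=2m+1$, $a_e=b$, $a_{e'}=0$ and $a_j=4$ for $j\in J$. Apply Proposition 4 with the single residual

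$$r=b\,\big(2z(J)-m(1-z_e)+(m+1)z_{e'}\big).$$

With $\mathbf z_J=\mathbf 0$, the switch values $(0,\frac m{m+1})$ and $(1,0)$ give $f=0$ and $f=b$. Set $v_{\tt ub}=b$. Any $S\subseteq J$ of size $(m+1)/2$ has $a(S)>b$ and gives a root cut. Its extension implies $z(J)\le(m-1)/2$. The three leaves used in Theorem 3 then have $f\ge b$, since $|r|\ge b$ on the two with $z_e=0$. So $v^*=b$ and $\tau\le3$.

Now take a tree closed by all SCG cuts, and consider the $2^m$ binary core points with $z_e=z_{e'}=0$. Suppose that one of them reaches a leaf that fixes at most $m/4$ variables of $J$, directly or through copies. Give the other variables of $J$, of which there are at least seven, the common value that makes $z(J)=m/2$. This value lies in $[\frac13,\frac23]$. The resulting mirror $\mathbf z$ lies in the leaf and has $f(\mathbf z)=2m<b$. It must therefore violate an SCG cut $(S,N)$.

Each fractional coordinate in $S\cup N$ contributes at least $\frac13$ to the left side of (4). So $S\cup N$ contains at most two of them, and $\mathbf z$ agrees with $F(S,N)$ on the rest of $S\cup N$.

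Round these coordinates as $F(S,N)$ requires, a total change of at most $\frac43$. Compensate on the remaining fractional coordinates, separately within $J$ and within its copies. This is possible because each of the two sets has at least five remaining fractional coordinates, and each can move by $\frac13$ in either direction. The new point lies in $Z\cap F(S,N)$ and still has $f=2m$, which contradicts (3).

Hence each leaf contains at most a $2^{-m/4}$ fraction of the $2^m$ points. □

## 5 Conclusion & Future Directions

For a fixed number $R$ of rounds, screening cuts shrink the smallest BnB tree by a worst-case factor of $d\,\ell^{R+O(1)}$. For the length-two cuts used in SCPF and SCPF-m, the factor is $\Theta(d)$. A superpolynomial saving needs a growing number of supports or inequalities stronger than (4). Theorems 3 and 4 show that either can suffice.

Three questions remain. The first is whether the factor $\ell^2$ in Theorem 2, which enters only through Claim 2, can be removed. The second is the exact dependence on $\ell$ when a support contributes both cut types, or cuts with $S$ and $N$ both nonempty. The third is whether extended screening cuts also help on practical instances, which we have not tested.

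## A Proofs in Sections 2–4

### A.1 Proof of Proposition 2

*Parts (1) and (2).* Suppose that (6) fails for every $p$, for some $\mathbf x\in P$ and some $C$. Scan the elements $j\in C$ in increasing order, and fill each deficit $1-x_j$ with mass from earlier coordinates outside $C$. The failure of (6) at $p=j$ guarantees that enough mass remains. This gives $\mathbf x'\in[0,1]^d$ with $\mathbf x'_C=\mathbf 1$ and the same coordinate sum. Mass has moved only to later coordinates.

For exclusive cuts, take $\mathbf x=\mathbf z$ in order of increasing $w_i$. For inclusive cuts, take $\mathbf x=\mathbf 1-\mathbf z$ in order of decreasing $w_i$. In both cases $\mathbf z'\in Z\cap F(S,N)$ and $\langle\mathbf w,\mathbf z'\rangle\ge\langle\mathbf w,\mathbf z\rangle$, contradicting (5).

For covers, order by decreasing $a_i$. Then $a(C)\le\langle\mathbf a,\mathbf x'\rangle\le\langle\mathbf a,\mathbf x\rangle\le b$, a contradiction.

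*Part (3).* Number the variables so that $w_1\ge\dots\ge w_d\ge w_{d+1}:=0$, and let $\eta=f(\bar{\mathbf z})+\langle\mathbf w,\bar{\mathbf z}\rangle-v_{\tt ub}$. For $0\le p\le d$, every point of $P$ satisfies

$$\langle\mathbf w,\mathbf z\rangle+w_{p+1}(k-\mathbf 1^\top\mathbf z)\ge\eta. \tag{9}$$

After complementing the first $p$ variables, (9) is a knapsack inequality as in part (2), with $a_i=|w_i-w_{p+1}|$.

Let $(S,N)$ satisfy (3). Let $X$ consist of $S$ and the first $\min\{k-|S|,\,d-|S\cup N|\}$ indices outside $S\cup N$. If $|X|=k$, take $p=\max(X\setminus S)$, with $\max\emptyset=0$. Otherwise take $p=d$.

At the indicator vector of $X$, the second term of (9) vanishes, so this vector violates (9). In the complemented coordinates it is the indicator of $N'\cup S'$, where $N'=N\cap[\![p]\!]$ and $S'=S\setminus[\![p]\!]$. Hence $N'\cup S'$ is a cover, and its inequality implies (4).

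In the first case $p=k+|N'|-|S'|$. In the second, $k\le p=|X|+|N|<k+\ell$. So only the at most $2\ell+1$ values with $|p-k|\le\ell$ occur. □

### A.2 Proof of Proposition 3

If no point of $Z\cap F$ satisfies the cuts, Farkas' lemma gives weights with $\phi<0$ on $Z\cap F$.

Otherwise, let $\mathbf z^0$ minimize $f$ over the points of $Z\cap F$ that satisfy the cuts. Then $f(\mathbf z^0)\ge v^*$, and $\mathbf z^0$ also minimizes $\langle\nabla f(\mathbf z^0),\mathbf z-\mathbf z^0\rangle$ over this polytope. Linear programming duality gives weights such that

$$\phi(\mathbf z)\le\langle\nabla f(\mathbf z^0),\mathbf z-\mathbf z^0\rangle\le f(\mathbf z)-f(\mathbf z^0)\qquad\text{on }Z\cap F.$$

The right side is negative on $P\cap F$. Affine functions on $\mathbb R^d$ form a space of dimension $d+1$. By Carathéodory's theorem for cones, the same $\phi$ can be written with at most $d+1$ positive weights. □

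### A.3 Proof of Claim 1

Let $\mathbf x\in P\cap F$. If $v$ is a leaf, then $\mathcal C_v=\emptyset$, because $A_v$ is fixed to one and (7) gives $y(C)>0$ for every member $C$. So $W(v)\le\theta$ in all cases.

A set $C\notin\mathcal C_v$ leaves the path to $v$ at some ancestor $u$. If it leaves into $u0$, it is passed and is not violated. If it leaves into $u1$, then $1-y(C)\le x_{i(u)}$, which is zero unless $u\in U$.

If any set is violated, choose a violated set $C^*$ that stays on the path longest. It belongs to $\mathcal C_v$, or to $\mathcal C_{u^*1}$ for some $u^*\in U$. This subfamily contributes at most $\theta$ to the violation.

Let $U'$ be all of $U$ in the first case, and the members of $U$ strictly above $u^*$ in the second. The remaining violation is at most $\theta\sum_{u\in U'}x_{i(u)}$.

For $u\in U'$ we have $C^*\in\mathcal C_{u0}$. So $i(u)\notin C^*$, and the elements of $C^*$ before $i(u)$ are fixed to one. By (7), $\sum_{u\in U'}x_{i(u)}<y(C^*)<1$. □

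### A.4 Proof of Claim 2

Let $\mathbf x\in P\cap F$. Every $C\in\mathcal D$ has $y(C)>1$. Call $C$ *tight* if $y(C)<\frac43$. We first show that the tight sets, if any, share a fractional coordinate.

For a tight set $C$, let $i_C$ be an index at which it is passed, and let $p_C$ satisfy (6). Then $p_C>i_C$, so

$$1<y(C\cap[\![p_C]\!])<\tfrac43.$$

This sum has at least two positive terms, and the smallest is below $\frac23$. So there is $j_C\in C$ with $j_C\le p_C$ and $\frac13<x_{j_C}<1$.

Choose a tight set $C$ with the least $p_C$. If another tight set $C'$ omitted $j_C$, then

$$x([\![p_{C'}]\!]\setminus C')\ge x_{i_{C'}}+x_{j_C}>\tfrac43>y(C'),$$

contradicting (6). So $j_C$ lies in every tight set.

Let $H$ be the set of indices that lie in members of $\mathcal D$ of total weight above $\frac23\lambda(\mathcal D)$. Then $|H|<\frac32\ell$. Branch on the variables of $H$ in turn, stopping once two are fixed to zero. This is a skewed 2-tree in the sense of Cornuéjols and Dubey (2023). It has $1+|H|+\binom{|H|}2\le2\ell^2$ leaves.

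- At a leaf with two zeros, the sets containing both have weight above $\lambda(\mathcal D)/3$. Each of them has $y(C)\ge2$.
- At any other leaf, all of $H$ is fixed, so the common fractional coordinate is outside $H$. The tight sets therefore have weight at most $\frac23\lambda(\mathcal D)$. Each remaining set has $y(C)\ge\frac43$.

In both cases the weighted slack is at least $\lambda(\mathcal D)/9$. □

### A.5 Proof of Proposition 4

Write $\mathbf r(\mathbf z)=\mathbf A\mathbf z-\mathbf c$. Choose $M>\max_ia_i+\|\mathbf A\|_2^2$ and set $w_i=M-a_i$. Take $\gamma=1$, substitute $\beta_i=\sqrt{w_i}\,\xi_i$, and let

$$\mathcal L=\|\mathbf A\boldsymbol\xi-\mathbf c\|_2^2-2\langle\mathbf w,\boldsymbol\xi\rangle+Mk.$$

With $\boldsymbol\delta=\boldsymbol\xi-\mathbf z$, completing the square gives

$$f(\mathbf z)=Mk-\langle\mathbf w,\mathbf z\rangle+\min_{\boldsymbol\delta}\Big\{\|\mathbf r+\mathbf A\boldsymbol\delta\|_2^2+\sum_iw_i\delta_i^2/z_i\Big\}=M(k-\mathbf 1^\top\mathbf z)+\langle\mathbf a,\mathbf z\rangle+\mathbf r^\top\mathbf G^{-1}\mathbf r,$$

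where $\mathbf G=\mathbf I+\mathbf A\operatorname{Diag}(z_i/w_i)\mathbf A^\top$. The choice of $M$ gives $\mathbf I\preceq\mathbf G\preceq2\mathbf I$, which proves both inequalities.

If $f(\bar{\mathbf z})=0$, then $\mathbf r(\bar{\mathbf z})=\mathbf 0$. The last term and its gradient then vanish at $\bar{\mathbf z}$, so the tangent plane is $M(k-\mathbf 1^\top\mathbf z)+\langle\mathbf a,\mathbf z\rangle$. □
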